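\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Star}{\mathrm{Star}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\artanh}{artanh}

\title{A Sharp Threshold for Learning\\ Ferromagnetic Deep Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresler, Koehler and Moitra showed how to learn ferromagnetic Restricted Boltzmann Machines of bounded degree, and asked what happens in deeper networks. There the latent variables interact, the Markov blanket of an observed variable can contain all the others, and the observed distribution has interactions of every order.

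We show that for nonnegative couplings and bounded external fields of either sign, the answer changes at a phase transition. Let the degrees be at most $\Delta$ and the couplings at most $\beta$. If $(\Delta-1)\tanh\beta<1$, we learn the observed distribution in polynomial time, to within a factor $1\pm\epsilon$ at every point, for any number and placement of latent variables. In fact only the couplings among the latent variables need to be below this threshold.

If $(\Delta-1)\tanh\beta>1$, then under the sparse parity with noise assumption no polynomial time algorithm can learn even an unnormalized density to total variation distance $1/3$. Two hidden layers suffice. The proof hides a parity in the Hadamard basis of a dense ferromagnet, and then shows that above the threshold sparse ferromagnets can simulate dense ones with exponentially small error.
\end{abstract}

\section{Introduction}

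\subsection{Background}

A Boltzmann machine is an Ising model in which only some of the spins are observed. When all of them are observed, models of bounded degree can be learned in polynomial time at every fixed temperature \cite{Bresler,VMLC,KM}. Latent variables make the problem much harder. Summing them out creates higher-order interactions, and these are rich enough to simulate circuits \cite{BMV}.

Bresler, Koehler and Moitra \cite{BKM} identified ferromagnetism as a way around this obstacle. They studied Restricted Boltzmann Machines (RBMs), which have one hidden layer and no edges inside it. For bounded degree RBMs with nonnegative couplings and fields they gave a nearly quadratic time algorithm, whereas with couplings of both signs they embedded sparse parity with noise. Their explanation was that ferromagnetism prevents cancellations, as monotonicity does for juntas. Goel \cite{Goel} then removed the sign condition on the fields. Following that paper, we call a model \emph{ferromagnetic} if its couplings are nonnegative, and we say that its fields are \emph{consistent} if they are nonnegative too. Further algorithms for RBMs appear in \cite{BB,GKK}.

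The algorithms of \cite{BKM,Goel} recover the Markov blanket of each observed variable, at a cost exponential in its size. This ties them to shallow networks. Once there is a second hidden layer, the latent variables typically form one large component, and the Markov blanket of an observed variable contains all the others. The question of deeper ferromagnetic networks was raised in \cite[Section 1.3]{BKM}.

Two lines of work do allow large latent components. Anandkumar and Valluvan \cite{AV} treat locally treelike graphs with correlation decay. Moitra, Mossel and Sandon \cite{MMS} treat general graphs under a Dobrushin-type high temperature condition, and for fixed $\epsilon$ they learn a sampler within transportation distance $\epsilon n$. That guarantee allows a constant fraction of the $n$ observed coordinates to be wrong, so it gives no bound on total variation distance. On the negative side, the lower bounds of \cite{BMV,BKM,GKK,MMS} all use couplings of both signs. This leaves a basic question:
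\begin{quote}
\emph{Can ferromagnetic Boltzmann machines be learned efficiently when their latent variables interact with each other?}
\end{quote}

\subsection{Our Results}

We show that the answer changes exactly at the uniqueness threshold of the Ising model on the $\Delta$-regular tree.

\begin{theorem}[Informal]\label{thm:main}
Fix $\Delta\ge3$ and $\beta>0$. Consider ferromagnetic Boltzmann machines with degrees at most $\Delta$, couplings at most $\beta$ and fields in $[-1,1]$.
\begin{enumerate}
\item[(1)] If $(\Delta-1)\tanh\beta<1$, the distribution of the $n$ observed variables can be learned to within a factor $1\pm\epsilon$ at every point in time $\poly(n/\epsilon)$. The output can be both evaluated and sampled efficiently.
\item[(2)] If $(\Delta-1)\tanh\beta>1$ and sparse parity with noise is hard, then no polynomial time algorithm learns an unnormalized density to total variation distance $1/3$, even for machines with two hidden layers.
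\end{enumerate}
\end{theorem}

\noindent The formal versions are Corollary~\ref{cor:sample} and Theorem~\ref{thm:hard}. Tree uniqueness is known to mark the computational transition for approximate counting in the hard-core and antiferromagnetic models \cite{Weitz,Sly,SlySun,GSV}. Risteski and Vuong \cite{RV} recently found a transition, at a spectral threshold, for learning to sample from fully observed Ising models with signed couplings. In their setting the parameters are easy to learn and the difficulty lies in sampling. In Theorem~\ref{thm:main} the difficulty is to find any description of the density.

The algorithm needs less than part (1) assumes.

\begin{theorem}[Informal]
Consider a ferromagnetic Boltzmann machine with bounded degrees and weights. If the subgraph induced on the latent variables is below the threshold, then the log-probability of every observed configuration can be learned to within $\epsilon$, up to one additive constant, in time $\poly(n/\epsilon)$.
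\end{theorem}

\noindent This is Theorem~\ref{thm:alg}. The observed variables may have long-range correlations. Nothing is assumed about the depth, the number of latent variables, the Markov blankets or the smallest edge weight. In particular the theorem covers bounded degree ferromagnetic RBMs at every temperature, though with a larger polynomial than in \cite{BKM}.

We first prove that the interaction among a set of observed variables decays exponentially in the cost of the cheapest tree joining them. So polynomially many monomials of logarithmic degree describe the distribution, and the problem is to find them without spending time $n^{\Theta(\log n)}$. Ferromagnetism guarantees that every cheap path shows up as a pairwise interaction. However, to measure pairwise interactions we need to know the distribution already. We break this circle by working through the scales: knowing the paths of cost $\ell$ lets us run a polynomial size regression that is accurate enough to reveal the paths of cost $2\ell$.

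The lower bound has to deal with the same fact, that pairwise interactions cannot cancel. Our solution is to make them the same for every secret. We place the parity on a few coordinates in the Hadamard basis. Each negative coupling that we need is then dominated by a positive coupling in the all-ones direction, and that direction carries no information about the secret. The resulting ferromagnet is dense. We make it sparse with the following result on representational power.

\begin{theorem}[Informal]
Above the threshold, machines with degree $\Delta$ and two hidden layers can simulate noisy observations of any ferromagnetic Ising model with polynomially bounded weights. The size grows polynomially and the error is exponentially small.
\end{theorem}

\noindent This is Theorem~\ref{thm:sim}. The gadgets of \cite{Sly,GSV,Cai} come with error bounds that are only inverse polynomial in their size. That is not enough here, because a learner with polynomially many samples might read the secret off the errors.

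\subsection{Further Discussion}

Our hard instances use fields of both signs, as do the hardness results for counting \cite{GJ} and identity testing \cite{BCSV} in the ferromagnetic Ising model. For consistent fields, the class considered in \cite{BKM}, we prove that the threshold is sharp for the pointwise guarantee: above it, that guarantee requires $\exp(n^{\Omega(1)})$ samples even with zero field (Corollary~\ref{cor:zero}). We do not know whether machines with consistent fields can be learned in total variation above the threshold.

We also leave open the critical case $(\Delta-1)\tanh\beta=1$, and the hardness of learning only a sampler. Finally, the exponent of our running time depends on the parameters of the class, and we have not tried to optimize it.

\section{Preliminaries}

\begin{definition}
A \emph{Boltzmann machine} consists of a finite graph on observed nodes $V=[n]$ and latent nodes $H$, together with the Ising model
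\[\Pr(\sigma)\propto\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big),\qquad \sigma\in\{\pm1\}^{V\cup H}.\]
It is \emph{ferromagnetic} if $J_e>0$ for every edge $e$. Its \emph{width} is $\max_v(|h_v|+\sum_uJ_{uv})$. We write $\nu$ for the law of $X=\sigma_V$, and call $p=\log\nu$ the \emph{potential} of the induced Markov Random Field. A learner receives independent samples from $\nu$.
\end{definition}

\begin{definition}
$\M(\Delta,\beta)$ is the class of ferromagnetic Boltzmann machines with degrees at most $\Delta$, couplings at most $\beta$ and fields in $[-1,1]$. A machine has \emph{two hidden layers} if $H$ can be partitioned into $H_1,H_2$ so that every edge joins $H_1$ to $V\cup H_2$.
\end{definition}

\begin{definition}
For a set of nodes $U$ and $v\in U$, let $\chi_U(v)$ be the sum of $\prod_e\tanh J_e$ over the self-avoiding paths in $U$ that start at $v$. The trivial path contributes $1$. The \emph{latent path sum} is $\max_{v\in H}\chi_H(v)$.
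\end{definition}

The latent path sum of an RBM is $1$. If the subgraph on $U$ has degrees at most $\Delta$ and couplings at most $\beta$, with $(\Delta-1)\tanh\beta<1$, then
\begin{equation}\label{eq:chi}
\chi_U(v)\le1+\frac{\Delta\tanh\beta}{1-(\Delta-1)\tanh\beta}.
\end{equation}

We identify a function $g$ on $\{\pm1\}^n$ with its multilinear extension, and $\|g\|_\infty$ is its largest absolute value on $[-1,1]^n$. Write $\partial_T=\prod_{j\in T}\partial_j$ and $z^T=\prod_{j\in T}z_j$, so that
\begin{equation}\label{eq:taylor}
g(y)=\sum_{T\subseteq V}\partial_Tg(x)\,(y-x)^T\qquad\text{for all }x,y\in\mathbb C^n.
\end{equation}
For distributions, $P\approx_\delta Q$ means that $e^{-\delta}\le P/Q\le e^\delta$ everywhere. We will use the FKG inequality \cite{FKG}: in a ferromagnetic Ising model with arbitrary fields, any two spins have nonnegative covariance.

\section{Decay of Interactions in the Induced MRF}\label{sec:decay}

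In this section and in Section~\ref{sec:alg} the machine is ferromagnetic, with degrees at most $D$, width at most $\lambda$ and latent path sum at most $\chi$, where $\chi\ge1$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $D,\lambda,\chi$.

\begin{definition}
The \emph{cost} of an edge is $w_e=2\lambda+\log(1/J_e)$. Since $J_e\le\lambda$, we have $w_e>1$. For a set of nodes $A$, let $w(A)\in[0,\infty]$ be the least total cost of a connected subgraph containing $A$. A \emph{latent path} is a path between two distinct observed nodes whose interior nodes, if any, are latent.
\end{definition}

The formula $\log\sum_{\sigma_H}\Pr(x,\sigma_H)$ makes sense for real $x\in[-1,1]^n$, and defines a smooth extension $\tilde p$ of $p$. For such $x$ the latent spins form a ferromagnetic Ising model of width at most $\lambda$, with expectation $\E_x$. We write $D_T$ for mixed partial derivatives of smooth functions. For $x\in\{\pm1\}^n$, the fundamental theorem of calculus shows that $\partial_Tp(x)$ is the average of $D_T\tilde p$ as the coordinates in $T$ range over $[-1,1]$.

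\begin{theorem}\label{thm:decay}
There are $\rho,\gamma\in(0,1)$, depending only on $D,\lambda,\chi$, such that for every $i\in V$,
\[\sum_{T\subseteq V\setminus\{i\}}\rho^{|T|}e^{\gamma w(T\cup\{i\})}\,\|\partial_T\partial_ip\|_\infty\le2\lambda+1,\]
with the convention $\infty\cdot0=0$.
\end{theorem}

\begin{proof}
For a smooth real function $G$ on $[-1,1]^n$ and a node $v$, put
\[\|G\|_v=\sum_{\emptyset\ne T\subseteq V}\rho^{|T|}e^{\gamma w(T\cup\{v\})}\sup|D_TG|.\]
If $uv$ is an edge then $\|G\|_v\le e^{\gamma w_{uv}}\|G\|_u$.

We next bound compositions. The chain rule gives $D_T(f\circ G)=\sum_\pi f^{(|\pi|)}(G)\prod_{B\in\pi}D_BG$, where $\pi$ ranges over the partitions of $T$. Since $w(T\cup\{v\})\le\sum_{B\in\pi}w(B\cup\{v\})$, it follows that
\[\|f\circ G\|_v\le\sum_{r\ge1}\frac{\sup_{\mathbb R}|f^{(r)}|}{r!}\,\|G\|_v^r.\]
Let $\theta_e=\tanh J_e$ and $f_e(z)=\artanh(\theta_e\tanh z)$. On the real line $|f_e'|\le\theta_e$. On the strip $|\mathrm{Im}\,z|\le\pi/4$ we have $|\tanh z|\le1$ and hence $|f_e|\le J_e$, so Cauchy's estimate gives $|f_e^{(r)}|/r!\le2^rJ_e$ on the real line. The same bounds hold for $\tanh$ with $1$ in place of $\theta_e$ and $J_e$. Therefore, whenever $\|G\|_v\le1/4$,
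\begin{equation}\label{eq:comp}
\|f_e\circ G\|_v\le\theta_e\|G\|_v+8J_e\|G\|_v^2,\qquad\|\tanh G\|_v\le1.
\end{equation}

As $\gamma\to0$, the function $e^{2\lambda\gamma}J^{1-\gamma}$ tends to $J$ uniformly on $(0,\lambda]$. So we may fix $\gamma$ such that $J_e(e^{\gamma w_e}-1)\le1/(4D\chi)$ for every edge. Then
\begin{equation}\label{eq:gamma}
\theta_ee^{\gamma w_e}\le\theta_e+\frac1{4D\chi},\qquad\sum_{e\ni v}J_ee^{\gamma w_e}\le\lambda+1.
\end{equation}
Set $\alpha=1/(32(\lambda+1)\chi^2)$ and $\rho=\alpha/(2(\lambda+1))$.

For $U\subseteq H$ and real constants $b_u$, consider the Ising model on $U$ with couplings $J$ and fields $b_u+\sum_{j\in V}J_{uj}x_j$. Let $\tanh m_v(x)$ be the mean of $\sigma_v$. We claim that
\[\|m_v\|_v\le\alpha\chi_U(v),\]
and prove this for all choices of the constants by induction on $|U|$, using Weitz's recursion \cite{Weitz}. Let $v_1,\dots,v_r$ be the neighbors of $v$ in $U$, with $r=0$ allowed. Change the spin of $v$ from $-1$ to $+1$ on one edge at a time. The ratio of partition functions telescopes, and we get
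\[m_v=b_v+\sum_{j\in V}J_{vj}x_j+\sum_{l=1}^rf_{vv_l}(m^{(l)}).\]
Here $m^{(l)}$ is the function $m_{v_l}$ for the model on $U\setminus\{v\}$ in which $b_{v_{l'}}$ is increased by $J_{vv_{l'}}$ for $l'<l$ and decreased by it for $l'>l$. Write $\chi_l=\chi_{U\setminus\{v\}}(v_l)\le\chi$, so that $\chi_U(v)=1+\sum_l\theta_{vv_l}\chi_l$. By induction, \eqref{eq:comp} and \eqref{eq:gamma},
\begin{align*}
\|m_v\|_v&\le\rho(\lambda+1)+\sum_le^{\gamma w_{vv_l}}\big(\theta_{vv_l}\alpha\chi_l+8J_{vv_l}\alpha^2\chi^2\big)\\
&\le\frac\alpha2+\alpha(\chi_U(v)-1)+\frac\alpha4+\frac\alpha4=\alpha\chi_U(v).
\end{align*}
This proves the claim.

Finally, $D_i\tilde p=h_i+\sum_{j\in V}J_{ij}x_j+\sum_{v\in H}J_{iv}\E_x\sigma_v$. This function is bounded by $\lambda$. By the claim with $U=H$, together with \eqref{eq:comp} and \eqref{eq:gamma}, it satisfies $\|D_i\tilde p\|_i\le\lambda+1$. Adding the two bounds proves the theorem.
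\end{proof}

The next lemma is a lower bound for pairs, and it is the one place where the algorithm needs the signs of the couplings. Bounds of this kind also drive the algorithms of \cite{BKM,Goel}.

\begin{lemma}\label{lem:lower}
If $i$ and $j$ are joined by a latent path of cost $w$, then $\partial_i\partial_jp\ge e^{-w}$ everywhere on $\{\pm1\}^n$.
\end{lemma}

\begin{proof}
We first show that for any path $u_1,\dots,u_r$ in a ferromagnetic Ising model of width at most $\lambda$,
\[\Cov(\sigma_{u_1},\sigma_{u_r})\ge e^{-2\lambda r}\prod_{l<r}J_{u_lu_{l+1}}.\]
For $r=1$ this holds because $\Var(\sigma_u)\ge1-\tanh^2\lambda\ge e^{-2\lambda}$. For $r>1$, replace $\sigma_{u_1}$ by a real number $t\in[-1,1]$, and let $\Cov_t$ denote covariance in the resulting model on the other spins. Its width is still at most $\lambda$. Differentiating the mean of $\sigma_{u_r}$ in $t$ gives
\[\Cov(\sigma_{u_1},\sigma_{u_r})=\frac{\Var(\sigma_{u_1})}2\int_{-1}^1\sum_uJ_{u_1u}\Cov_t(\sigma_u,\sigma_{u_r})\,dt.\]
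By FKG we may keep only the term $u=u_2$, and induction applies.

Now $D_iD_j\tilde p=J_{ij}+\sum_{u,v\in H}J_{iu}J_{jv}\Cov_x(\sigma_u,\sigma_v)$. All the terms are nonnegative, and the one belonging to the given path is at least $e^{-w}$.
\end{proof}

Theorem~\ref{thm:decay} controls the expansion \eqref{eq:taylor} only when $y$ is close to $x$. To cross the whole cube we use a change of variables from Barvinok's interpolation method \cite{Barvinok}.

\begin{lemma}\label{lem:approx}
There are explicit numbers $a_{K,r}\in[0,1]$, for $K\ge1$ and integers $r\ge0$, with the following property. Suppose that $g:\{\pm1\}^n\to\mathbb R$ and $\omega:2^V\to[0,\infty]$ satisfy $\sum_T\rho^{|T|}e^{\gamma\omega(T)}\|\partial_Tg\|_\infty\le M$. Let $\F$ be any family of sets that includes all $T$ with $\omega(T)\le K$, and let $x\in\{\pm1\}^n$. Then the polynomial
\[P(y)=\sum_{T\in\F}a_{K,|T|}\,\partial_Tg(x)\,(y-x)^T\]
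satisfies $\|g-P\|_\infty\le CMe^{-cK}$, and its coefficients have $\ell_1$-norm at most $Me^K$.
\end{lemma}

\begin{proof}
Fix $y\in\{\pm1\}^n$ and let $G(s)=g(x+s(y-x))$. Apply \eqref{eq:taylor} around the points of the segment from $x$ to $y$. This shows that $|G(s)|\le M$ for all complex $s$ within distance $\rho/2$ of $[0,1]$.

Let $A=4/\rho$, $b=1-e^{-A}$ and $\psi(z)=-A^{-1}\log(1-bz)$. Then $\psi(0)=0$, $\psi(1)=1$, and $\psi$ has nonnegative Taylor coefficients. Put $R=(1-e^{-A-1})/b>1$. For $|z|\le R$ we have $\mathrm{Re}\,\psi\in[-1/A,1+1/A]$ and $|\mathrm{Im}\,\psi|\le\pi/(2A)$. Thus $\psi(z)$ is within $2/A=\rho/2$ of $[0,1]$, and $|G\circ\psi|\le M$ on this disk.

Let $k=\lfloor\gamma K/(2\log(2/\rho))\rfloor$, and let $a_{K,r}$ be the sum of the coefficients of $z^0,\dots,z^k$ in $\psi^r$. It lies in $[0,1]$ and vanishes for $r>k$. The degree $k$ Taylor polynomial of $G\circ\psi$, evaluated at $z=1$, equals
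\[\sum_{T\subseteq V}a_{K,|T|}\,\partial_Tg(x)(y-x)^T.\]
By Cauchy's estimate this is within $MR^{-k}/(R-1)$ of $G(1)=g(y)$. The terms with $T\notin\F$ contribute at most $(2/\rho)^ke^{-\gamma K}M\le e^{-\gamma K/2}M$. The coefficients of $P$ have $\ell_1$-norm at most $(2/\rho)^kM\le Me^K$.
\end{proof}

\section{Simulating Dense Ferromagnets by Sparse Ones}\label{sec:sim}

In this section and the next we fix $\Delta\ge3$ and $\beta$ with $(\Delta-1)\tanh\beta>1$, and constants may depend on them. Decreasing $\beta$ slightly only shrinks $\M(\Delta,\beta)$, so we take $\beta$ to be rational.

\begin{definition}
$\Star_{\theta,m}$ is the law of $(s\zeta_1,\dots,s\zeta_m)$, where $s,\zeta_1,\dots,\zeta_m$ are independent signs, $s$ is uniform, and $\E\zeta_j=\theta$.
\end{definition}

We use two known results. The first comes from the work of Sly and its extensions \cite{Sly,SlySun,GSV}.

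\begin{theorem}[{\cite[Definitions 6--7 and Lemma 9]{Cai}}]\label{thm:block}
There is $\theta\in(0,1)$ with the following property. For every $m$ and $\delta>0$ there is a bipartite graph with degrees at most $\Delta$, having $m$ \emph{terminals} of degree at most $\Delta-1$ on one side, such that in the zero-field Ising model with all couplings $\beta$ the law of the terminals is $\approx_\delta\Star_{\theta,m}$.
\end{theorem}

The cited lemma concerns antiferromagnetic systems in the tree non-uniqueness region. We have taken its zero-field Ising case, where the two phases are mirror images, and flipped the spins on one side of the graph. The second result is the convergence of the cluster expansion.

\begin{theorem}[Koteck\'y--Preiss \cite{KP}]\label{thm:kp}
There is an absolute constant $z_0\in(0,1)$ with the following property. In a finite graph with degrees at most $20$, give each nonempty connected vertex set $P$ a real weight with $|\omega(P)|\le z_0^{|P|}$. Let $\Xi=\sum_U\prod_P\omega(P)$, where $U$ ranges over all vertex sets and $P$ over the components of $U$. Then $\Xi>0$ and $\log\Xi=\sum_S\Psi(S)$, a sum over nonempty connected sets. Here $\Psi(S)$ is real and depends only on the weights of subsets of $S$, and $\sum_{S\ni x}|\Psi(S)|e^{|S|}\le1$ for every vertex $x$.
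\end{theorem}

To make the error exponentially small, we arrange constant size copies of the gadget in a square grid. The grid behaves like a planar Ising model at very low temperature, in which distant sites are almost independent given the phase. A planar gadget for the hard-core model at large fugacity was analyzed in a similar spirit in \cite{GJM}.

\begin{lemma}\label{lem:gadget}
There is a rational $\theta_*\in(0,1/2]$ with the following property. For every $m\ge2$ there is a zero-field model in $\M(\Delta,\beta)$ on a bipartite graph with $O(m^4)$ nodes, which has $m$ leaves, called \emph{ports}, whose law is $\approx_{e^{-m}}\Star_{\theta_*,m}$. The side on which each port lies can be prescribed.
\end{lemma}

\begin{proof}
\emph{Construction.} Choose a constant $L$ such that
\[z:=\Big(\frac{1-\theta^2\tanh\beta}{1+\theta^2\tanh\beta}\Big)^L\le z_0.\]
Theorem~\ref{thm:block} gives a \emph{block} of constant size whose $4L+1$ terminals have law $(1+f)\,\Star_{\theta,4L+1}$ with $|f|\le\theta z_0$. By spin-flip symmetry $f$ is even.

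Let $t$ be a large constant multiple of $m$, and let $\Lambda=[2mt]^2$ be a square grid. Put a block at each site. For each edge of $\Lambda$, join the two blocks by a matching of $L$ edges of coupling $\beta$ between unused terminals. The block at $b$ keeps a spare terminal, with spin $\sigma_{b,0}$. The graph has degrees at most $\Delta$, and it is bipartite because $\Lambda$ and the blocks are. Mark $m$ sites whose pairwise $\ell_\infty$ distances exceed $t$. We will compute $\E\prod_{b\in A}\sigma_{b,0}$ for each set $A$ of marked sites. It vanishes when $|A|$ is odd, so let $|A|$ be even.

\emph{A polymer representation.} Write the terminals at $b$ as $s_b\zeta_{b,j}$, as in the definition of $\Star$. For an edge $e=bb'$ of $\Lambda$ let
\[R_e=\prod\frac{1+s_bs_{b'}\zeta\zeta'\tanh\beta}{1+\theta^2\tanh\beta}>0,\]
where the product is over the $L$ matched pairs $(\zeta,\zeta')$. The mean of $R_e$ over the $\zeta$'s is $1$ if $s_b=s_{b'}$, and $z$ otherwise. Expanding $\prod_b(1+f(\zeta_b))$ gives $\E\prod_{b\in A}\sigma_{b,0}=\theta^{|A|}\,\Xi_A/\Xi_\emptyset$, where
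\begin{equation}\label{eq:xi}
\Xi_A=\frac12\sum_{s\in\{\pm1\}^\Lambda}\ \sum_{B\subseteq\Lambda}s^A\;\E_\zeta\Big[\prod_{b\in A}\frac{\zeta_{b,0}}\theta\prod_{b\in B}f(\zeta_b)\prod_eR_e\Big].
\end{equation}
The summand depends on $s$ only through its cut $\Gamma=\{bb':s_b\ne s_{b'}\}$, and each cut arises from two choices of $s$.

Call the sites and edges of $\Lambda$ \emph{cells}, and make two cells adjacent if they lie on a common unit square. Each cell has at most $20$ neighbors. A set of edges is a cut if and only if it contains an even number of the edges of every unit square. Hence $\Gamma$ is a cut if and only if the edges in each component of $B\cup\Gamma$ form a cut. For a connected set of cells $P=B\cup\Gamma$, let $\omega_A(P)$ be the summand in \eqref{eq:xi} if $\Gamma$ is a cut, and $0$ otherwise.

We claim that a general summand is the product of $\omega_A$ over the components of $B\cup\Gamma$. The sign $s^A$ is multiplicative, because up to a global flip $s$ is the product of the configurations belonging to the components. Next consider a factor $\zeta_{b,0}/\theta$ with $b\notin B$, or a factor $R_e$ where $e\notin\Gamma$ has no endpoint in $B$. It has mean $1$ and is independent of all the other factors, so it can be dropped. Every remaining factor belongs to one component, and different components involve disjoint sets of $\zeta$'s. This proves the claim. Bounding $|f|$ by $\theta z_0$ also gives
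\[|\omega_A(P)|\le z_0^{|B|}z^{|\Gamma|}\le z_0^{|P|}.\]
So Theorem~\ref{thm:kp} applies, and $\log\Xi_A=\sum_S\Psi_A(S)$.

\emph{Locality.} The sets with $|S|>t$ contribute $O(|\Lambda|e^{-t})$ in total. Suppose that $|S|\le t$, and consider the smallest rectangle containing the sites of $S$ and the endpoints of its edges. Its diameter is at most $|S|$, so it contains at most one marked site and its complement in $\Lambda$ is connected. For any $P\subseteq S$ we may therefore take $s=+1$ outside the rectangle. It follows that $\Psi_A(S)$ depends only on the intersection of $A$ with the rectangle. Consequently
\[\log\Xi_A-\log\Xi_\emptyset=\sum_{b\in A}c_b+O(|\Lambda|e^{-t}),\]
where $c_b$ is the sum of $\Psi_A(S)-\Psi_\emptyset(S)$ over the sets of size at most $t$ whose rectangle contains $b$. This number is the same for all even $A\ni b$. Every cell $x$ of such a set has $\mathrm{dist}(x,b)\le|S|$, so $|c_b|\le2\sum_xe^{-\mathrm{dist}(x,b)}\le C_*$ for an absolute constant $C_*$.

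\emph{The ports.} Fix a positive rational $\theta_*\le\min(1/2,\ \theta e^{-C_*}\tanh^2\beta)$. To the spare terminal of each marked block attach a path of length one or two, according to the prescribed side. Choose its couplings in $(0,\beta]$ so that $\prod_e\tanh J_e=\theta_*/(\theta e^{c_b})$. The far end of the path is the port. The odd moments of the ports vanish, and the even moments are $\theta_*^{|A|}(1+O(|\Lambda|e^{-t}))$. By Fourier inversion their law differs from $\Star_{\theta_*,m}$ by at most $(3/4)^mO(|\Lambda|e^{-t})$ at each point. Since $\Star_{\theta_*,m}\ge4^{-m}$, the lemma follows when $t/m$ is a large enough constant.
\end{proof}

\begin{theorem}\label{thm:sim}
Let $\sigma$ be a ferromagnetic Ising model with at most $N$ nodes, whose couplings and fields are at most $N$ in absolute value. Let $v_1,\dots,v_n$ be nodes, with repetitions allowed and $n\le N$. Then there is a machine in $\M(\Delta,\beta)$ with two hidden layers and $O(N^9)$ nodes such that
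\[\nu\approx_{e^{-N}}\mathrm{Law}(\zeta_1\sigma_{v_1},\dots,\zeta_n\sigma_{v_n}),\]
where the $\zeta_j$ are independent signs with mean $\theta_*$. If $\sigma$ has zero field, so does the machine.
\end{theorem}

\begin{proof}
Replace each node $v$ by the gadget of Lemma~\ref{lem:gadget}, with $m$ a large constant multiple of $N^2$. Suppose for the moment that its ports have exactly the law $\Star_{\theta_*,m}$, with center $s_v$. An edge of coupling $J'$ between a port of $u$ and a port of $v$ contributes a factor proportional to $1+\theta_*^2\tanh(J')s_us_v$ once those ports are summed out. A field $h'$ on a port of $v$ contributes $1+\theta_*\tanh(h')s_v$. So each coupling and each field of $\sigma$ can be realized exactly using $O(N)$ ports. For each $j$, declare one further port of $v_j$ to be observed. The observed spins then have exactly the required law.

Using the true gadgets changes each unnormalized weight by a factor $e^{\pm Ne^{-m}}$, and $2Ne^{-m}\le e^{-N}$. Finally, put the two ends of each new edge on opposite sides, and put all the observed ports on the same side. The other side is $H_1$.
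\end{proof}

\begin{corollary}\label{cor:zero}
For zero-field machines in $\M(\Delta,\beta)$ with two hidden layers and $\poly(n)$ nodes, learning $p$ to within $1/3$ at every point, up to an additive constant, requires $e^{\Omega(\sqrt n)}$ samples.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sim} with $N=n$ even to a single edge of coupling $J\in\{\sqrt n,\sqrt n+1\}$, listing each endpoint $n/2$ times. The two endpoints agree except with probability $O(e^{-2\sqrt n})$, so the two observed laws are that close in total variation. Let $x$ be all ones, and let $x'$ be $+1$ on the first half and $-1$ on the second. With $r=((1-\theta_*)/(1+\theta_*))^{n/2}=e^{-\Omega(n)}$, we have
\[p(x)-p(x')=\log\frac{e^J(1+r^2)+2e^{-J}r}{2e^Jr+e^{-J}(1+r^2)}+o(1)=2J+o(1).\]
So the output of the learner determines $J$.
\end{proof}

\section{Hardness for Improperly Learning Deep Ferromagnets}\label{sec:hard}

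\begin{definition}
Fix a bias $\vartheta\in(0,1)$. The \emph{$k$-sparse parity problem} on $m$ bits is to decide from samples, with success probability $2/3$, whether a distribution on $\{\pm1\}^m$ is uniform or has the form $2^{-m}(1+\vartheta\, b^T)$ for an unknown set $T$ of size $k$. The \emph{sparse parity assumption} states that there is no constant $C$ such that, for every $k$, the problem can be solved in randomized time $O_k(m^C)$.
\end{definition}

Here the noisy label is counted as one of the $k$ bits. The assumption follows from the one in \cite{BKM}, that time $m^{o(k)}$ does not suffice. For the equivalence of testing and learning, see \cite[Section 5.2]{BKM}.

\subsection{A Parity in the Hadamard Basis}

Fix $k\ge2$ and let $d\to\infty$ through powers of two. In this section implicit constants may depend on $k$, but exponents of $d$ do not. Let $e_0,\dots,e_{d-1}\in\{\pm d^{-1/2}\}^d$ be the orthonormal Hadamard basis, with $e_0$ positive. For $\phi\in\mathbb R^d$ write $g_i=\langle e_i,\phi\rangle$. Put
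\[a=\frac1{10k},\qquad\tau=\frac1{\log^2d},\qquad\eta=\frac{a\tau^2}8,\qquad\epsilon_d=(\eta^2/e)^k.\]
Define a quadratic form on $\mathbb R\times\mathbb R^k$ by
\[Q(g_0,S)=\tfrac12g_0^2+\tfrac12|S|^2-a\Big(\sum_rS_r\Big)^2-\sqrt2\,ag_0\sum_rS_r-ka^2g_0^2.\]
The last three terms have total size at most $(g_0^2+|S|^2)/5$, so $Q$ is positive definite. Let $v$ be the variance of $g_0$ under the density proportional to $e^{-Q}$. It depends only on $k$, and $v\ge1/(1-2ka^2)>1$.

\begin{definition}
Let $\N_0$ be the density of $\phi$ under which $g_0\sim N(0,v)$ and $g_1,\dots,g_{d-1}\sim N(0,1)$ are independent. For $T=\{i_1,\dots,i_k\}\subseteq[d-1]$, define the density
\[\N_T(\phi)=\N_0(\phi)\Big(1+\epsilon_d\prod_{i\in T}\sin(2ag_i)\Big).\]
Given $\phi$, let $X_1,\dots,X_d$ be independent signs with means $\theta_*\tanh\phi_j$. Let $P_0$ and $P_T$ be the laws of $X$ when $\phi$ is drawn from $\N_0$ and $\N_T$ respectively.
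\end{definition}

The main step is to show that $P_T$ is, up to negligible error, the marginal of a ferromagnet.

\begin{lemma}\label{lem:embed}
There is an absolute constant $C$ such that, for large $d$ and every $T$, some machine in $\M(\Delta,\beta)$ with two hidden layers and at most $d^C$ nodes has an observed law within total variation distance $d^{-\omega(1)}$ of $P_T$.
\end{lemma}

\begin{proof}
\emph{A lattice model.} For $\phi\in\mathbb R^d$ and $\Phi\in\mathbb R^{2k}$ let
\begin{align*}
\mathcal E(\phi,\Phi)={}&-\tfrac12|\phi|^2-\tfrac12|\Phi|^2+\frac a2\Big(\sum_{t=1}^{2k}\Phi_t\Big)^2\\
&+a\sum_{r=1}^k\big[\Phi_{2r-1}(g_0+g_{i_r})+\Phi_{2r}(g_0-g_{i_r})\big]+a^2\sum_{r=1}^k(g_0^2-g_{i_r}^2).
\end{align*}
The vectors $e_0\pm e_i$ and the matrices $e_0e_0^\top-e_ie_i^\top$ have nonnegative entries. So every product of two distinct coordinates has a nonnegative coefficient in $\mathcal E$. The coefficient of $\Phi_t\Phi_{t'}$ is $a$.

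Read the index $t$ modulo $2k$. Let $\psi_t=\sin(\Phi_t-\Phi_{t+1})$ for odd $t$, and $\psi_t=1$ for even $t$. Give $\phi\in(\tau\mathbb Z)^d$, $\Phi\in(\tau\mathbb Z)^{2k}$ and $Z\in\{\pm1\}^d$ the joint weight
\begin{equation}\label{eq:weight}
e^{\mathcal E(\phi,\Phi)}\ \prod_{t=1}^{2k}\Big(1+\eta\,(-1)^{(\Phi_t+\Phi_{t+1})/\tau}\,\psi_t\Big)\ \prod_{j=1}^d\frac{e^{Z_j\phi_j}}{2\cosh\phi_j}.
\end{equation}
The logarithm of \eqref{eq:weight} is a sum of functions of one or two variables. For each pair of variables its mixed second differences are nonnegative. Indeed, the only ones in doubt are those for $\Phi_t$ and $\Phi_{t+1}$. There $\mathcal E$ contributes $a\tau^2=8\eta$, while the middle factor contributes four logarithms, each of size at most $2\eta$.

\emph{Summing out $\Phi$.} Put $U_r=(\Phi_{2r-1}-\Phi_{2r})/\sqrt2$ and $S_r=(\Phi_{2r-1}+\Phi_{2r})/\sqrt2$. Then
\begin{equation}\label{eq:square}
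\mathcal E=-\frac12\sum_{i\ge1}g_i^2-\frac12\sum_r\big(U_r-\sqrt2\,ag_{i_r}\big)^2-Q(g_0,S).
\end{equation}
Thus $e^{\mathcal E}$ is a constant times $\N_0(\phi)\,n_\phi(\Phi)$, where $n_\phi$ is a Gaussian density with covariance $(I-a\mathbf 1\mathbf 1^\top)^{-1}\succeq I$. Under $n_\phi$ the $U_r$ are independent with laws $N(\sqrt2\,ag_{i_r},1)$. The characteristic function satisfies $|\hat n_\phi(\xi)|\le e^{-|\xi|^2/2}$, and Poisson summation gives
\[\tau^{2k}\sum_{\Phi\in(\tau\mathbb Z)^{2k}}n_\phi(\Phi)e^{\mathrm i\langle\xi,\Phi\rangle}=\sum_{l\in\mathbb Z^{2k}}\hat n_\phi(\xi+2\pi l/\tau).\]
Expand the middle product in \eqref{eq:weight} as a sum over sets of edges of the $2k$-cycle, and write the sines as exponentials. We obtain $O(1)$ frequencies $\xi=\xi'+(\pi/\tau)\mathbf 1_B$, where $\|\xi'\|_\infty\le1$ and $B$ is the set of vertices of odd degree in the edge set. The terms with $B\ne\emptyset$ or $l\ne0$ total $O(e^{-1/\tau})$, uniformly in $\phi$. Only the empty edge set and the whole cycle have $B=\emptyset$. Their terms with $l=0$ add up to
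\[1+\eta^{2k}\prod_r\E\sin(\sqrt2\,U_r)=1+\eta^{2k}\prod_re^{-1}\sin(2ag_{i_r}).\]
So, up to a constant and a factor $1+O(e^{-1/\tau})$, the weight of $(\phi,Z)$ is
\[G_Z(\phi)=\N_T(\phi)\prod_j\frac{e^{Z_j\phi_j}}{2\cosh\phi_j}.\]

\emph{Summing out $\phi$.} Fix real values for all the coordinates but one, and regard $G_Z$ as a function $G$ of that coordinate. It is positive on the real line and analytic on the strip $|\mathrm{Im}|\le1$, where $|G(u+\mathrm iy)|\le O(1)G(u)$. To check this, note that the Gaussian factor grows by at most $e^{1/2}$, that the factor $1+\epsilon_d\prod\sin(2ag_i)$ has modulus $1+o(1)$, and that $|\cosh(u+\mathrm iy)|\ge\cos(1)\cosh u$. Shifting the contour gives $|\hat G(\xi)|\le O(e^{-|\xi|})\int G$. By Poisson summation,
\[\tau\sum_{u\in\tau\mathbb Z}G(u)=\big(1+O(e^{-1/\tau})\big)\int G.\]
Since all the terms are positive, we can replace the $d$ sums by integrals one at a time. The total relative error is $O(de^{-1/\tau})=d^{-\omega(1)}$. Up to this error, $Z$ is obtained by drawing $\phi\sim\N_T$ and then independent signs with means $\tanh\phi_j$.

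\emph{Passing to binary spins.} By \eqref{eq:square} we have $\mathcal E\le-c(|\phi|^2+|\Phi|^2)$ for a constant $c>0$. So restricting all the lattice variables to $[-d,d]$ discards probability at most $e^{O(d)-cd^2/2}$. Each variable now has $q+1=O(d/\tau)$ values. Encode it in unary by bits $y_1\ge\dots\ge y_q$ in $\{0,1\}$, as in \cite{Ishikawa}. A function of one variable becomes linear in the bits. A function of two variables becomes quadratic, and its quadratic coefficients are its mixed second differences, which are nonnegative.

To enforce the encoding, add the term $-M\sum_ly_{l+1}(1-y_l)$ for each variable. Its quadratic coefficients are nonnegative too. Let $M$ be $d$, plus the number of bits, plus twice the sum of the absolute values of all the other coefficients. Then invalid encodings have total probability at most $e^{-d}$. In $\pm1$ coordinates we have a ferromagnetic Ising model whose size and weights are at most a fixed power of $d$. Apply Theorem~\ref{thm:sim} to it, observing $Z_1,\dots,Z_d$. The noise in that theorem multiplies the means $\tanh\phi_j$ by $\theta_*$, as required.
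\end{proof}

\subsection{The Reduction}

The reduction never constructs the machine of Lemma~\ref{lem:embed}. It only has to produce samples.

\begin{lemma}\label{lem:samples}
There is a polynomial time randomized map, not depending on $T$, that sends the uniform distribution on $\{\pm1\}^{d-1}$ to $P_0$ and the noisy parity on $T$ to $P_T$.
\end{lemma}

\begin{proof}
Let $\kappa=(\epsilon_d/\vartheta)^{1/k}$, which is at most $1$ for large $d$. Given the bit $b_i$, draw $\xi\sim N(0,1)$. Set $g_i=\xi$ with probability $(1+\kappa b_i\sin(2a\xi))/2$, and $g_i=-\xi$ otherwise. Then $g_i$ has density $1+\kappa b_i\sin(2ag_i)$ relative to $N(0,1)$. The average over $b$ of the product of these densities is $1$ in the uniform case, and $1+\vartheta\kappa^k\prod_{i\in T}\sin(2ag_i)$ in the parity case. Now draw $g_0\sim N(0,v)$, set $\phi=\sum_ig_ie_i$, and draw $X$ given $\phi$.
\end{proof}

Working with polynomially many bits of precision changes these laws by an exponentially small amount, which we ignore.

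\begin{lemma}\label{lem:far}
For each $T$ there is an event $B$ with $P_T^{\otimes d}(B)=1-o(1)$ and $P_0^{\otimes d}(B)=o(1)$, uniformly in $T$.
\end{lemma}

\begin{proof}
Let $f(X)=\prod_{i\in T}\sin\langle e_i,X\rangle$. Then
\[\E_{P_T}f-\E_{P_0}f=\epsilon_d\ \E_{\phi\sim\N_0}\prod_{i\in T}\sin(2a\langle e_i,\phi\rangle)\sin\langle e_i,X\rangle.\]
Under $\N_0$ we can write $\phi_j=\phi_j^\circ+\xi/\sqrt d$, with independent $\phi_j^\circ\sim N(0,1)$ and $\xi\sim N(0,v-1)$. Given $\xi$, the pairs $(\phi_j,X_j)$ are i.i.d. Their variances tend to $1$ and their covariance tends to $\varrho=\theta_*\E[\phi_1^\circ\tanh\phi_1^\circ]>0$. The vectors $e_i$ for $i\in T$ are orthonormal, have entries $\pm d^{-1/2}$, and are orthogonal to the constants. By the central limit theorem, along any sequence of sets $T$, the $k$ pairs $(\langle e_i,\phi\rangle,\langle e_i,X\rangle)$ converge to independent centered Gaussian pairs with unit variances and covariance $\varrho$. So the expectation on the right tends to $(e^{-2a^2-1/2}\sinh(2a\varrho))^k>0$.

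The means of $f$ therefore differ by $\Omega(\epsilon_d)$, and $d\epsilon_d^2\to\infty$. Let $B$ be the event that the average of $f$ over the $d$ copies exceeds the midpoint of the two means, and apply Chebyshev's inequality.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. Under the sparse parity assumption, no algorithm has the following guarantee. Given $N$ and samples from any machine in $\M(\Delta,\beta)$ with two hidden layers and at most $N$ nodes, it runs in time $\poly(N)$, and with probability $2/3$ outputs a circuit computing a function $q\ge0$ such that $q/\sum_xq(x)$ is within total variation distance $1/3$ of $\nu$.
\end{theorem}

\begin{proof}
Suppose there is such a learner. Given an instance of $k$-sparse parity on $m$ bits, pad it with uniform bits to length $d-1$, where $d\le2m$ is a power of two. By Lemma~\ref{lem:samples} we can sample from $P^{\otimes d}$, where $P=P_0$ in the uniform case and $P=P_T$ in the parity case. Run the learner on these samples with $N=d^{C+1}$, where $C$ is the constant of Lemma~\ref{lem:embed}, and stop it if it exceeds its time bound.

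In the parity case, $d$ disjoint copies of the machine from Lemma~\ref{lem:embed} have an observed law within $d^{-\omega(1)}$ of $P_T^{\otimes d}$. The learner takes only polynomially many samples. So with probability $2/3-o(1)$ its output, once normalized, is within $1/3+o(1)$ of $P_T^{\otimes d}$.

To test the output we need to evaluate $P_0$. In the notation of Lemma~\ref{lem:far},
\[P_0(x)=\E_\xi\prod_j\frac{1+x_j\mu(\xi)}2,\qquad\mu(\xi)=\theta_*\E\tanh(\phi_1^\circ+\xi/\sqrt d).\]
The product lies in $[4^{-d},1]$ and its logarithm is $O(\sqrt d)$-Lipschitz in $\xi$. So Riemann sums compute $P_0(x)$ to any inverse polynomial relative error in polynomial time. In particular we can compute a function $\pi$ that is within a factor $2$ of $P_0^{\otimes d}$ everywhere.

Let $r=q/\pi$. Draw fresh independent samples $x\sim P_0^{\otimes d}$ and $x'\sim P^{\otimes d}$, and consider the event $r(x')>r(x)$. In the uniform case $x$ and $x'$ are exchangeable, so this event has probability at most $1/2$, whatever $q$ is.

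Now suppose that we are in the parity case and that the learner succeeded. Rescaling $q$ does not affect the event, so assume that $q$ is normalized. Then $\E\,r(x)\le2$, and so $\Pr(r(x)\ge100)\le0.02$. With $B$ as in Lemma~\ref{lem:far},
\[\Pr(r(x')\le100)\le q\big(B\cap\{r\le100\}\big)+\tfrac13+o(1)\le200\,P_0^{\otimes d}(B)+\tfrac13+o(1)=\tfrac13+o(1).\]
Hence $r(x')>r(x)$ with probability at least $0.64$ for large $d$.

A constant number of runs of the learner, each followed by a constant number of comparisons, therefore solves the parity problem. The running time is $O_k(m^{C'})$ with $C'$ independent of $k$, contrary to the assumption.
\end{proof}

\section{A Multiscale Algorithm for Learning Ferromagnetic Machines}\label{sec:alg}

We return to the setting and notation of Section~\ref{sec:decay}. Let $F_i=\partial_ip$, so that $\E[X_i\mid X_{\ne i}]=\tanh F_i(X)$ and $|F_i|\le\lambda$. Flipping one coordinate changes $\nu$ by a factor of at most $e^{2\lambda}$. Since $\partial_Tg(x)$ is a signed average of $g$ over the flips of coordinates in $T$, every function $g$ satisfies
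\begin{equation}\label{eq:energy}
\E|\partial_Tg(X)|\le e^{2\lambda|T|}\,\E|g(X)|.
\end{equation}

The algorithm keeps its knowledge of the latent graph in a table of lengths.

\begin{definition}
Let $C_0=2(2\lambda+1)/\rho$ and $\ell\ge1$. A table $\dd_{ij}\in[1,\infty]$, indexed by ordered pairs of distinct observed nodes, is \emph{$\ell$-good} if
\begin{enumerate}
\item[(1)] $\sum_je^{-\dd_{ij}}\le C_0$ for every $i$, and
\item[(2)] $\dd_{ij}\le2w$ whenever $i$ and $j$ are joined by a latent path of cost $w\le\ell$.
\end{enumerate}
Let $\F_i(\dd,\ell,K)$ be the family of all sets contained in some walk $i=j_0,j_1,\dots,j_r$ on $V$ with $\sum_s\min(\dd_{j_{s-1}j_s},\ell)\le4K$.
\end{definition}

Such a walk may jump to any node at all for the price $\ell$. This is what lets the family reach beyond the scale that has been learned so far.

\begin{lemma}\label{lem:family}
Let $\dd$ be $\ell$-good and $K\ge1$. Then $\F_i(\dd,\ell,K)$ contains every $T\subseteq V$ with $w(T\cup\{i\})\le K$, and it can be listed in time $n^{O(1+K/\ell)}e^{O(K)}$.
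\end{lemma}

\begin{proof}
If $j$ and $j'$ are joined by a latent path of any cost $w$, then $\min(\dd_{jj'},\ell)\le2w$. This is (2) when $w\le\ell$, and it is trivial otherwise. Take a tree of cost at most $K$ containing $T\cup\{i\}$, and walk around it from $i$, using each edge twice. List the observed nodes in the order visited, omitting immediate repetitions. Consecutive entries are joined by latent paths of total cost at most $2K$. This proves the first claim.

For the second, give a step from $j$ to $j'$ the weight $e^{-\dd_{jj'}}$ if $\dd_{jj'}<\ell$, and the weight $1/n$ otherwise. The steps leaving any node have total weight at most $C_0+1$. An admissible walk has at most $4K$ steps, and at most $4K/\ell$ of them are of the second kind. So its weight is at least $e^{-4K}n^{-4K/\ell}$, while all admissible walks together have weight $e^{O(K)}$. This bounds their number. They can be listed by depth-first search, and each contains at most $2^{4K+1}$ sets.
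\end{proof}

The next step is logistic regression on monomials, as in \cite{KM,GKK}.

\begin{lemma}\label{lem:regress}
There is a procedure {\sc Regress}$(\dd,\ell,K)$ with the following guarantee. If $\dd$ is $\ell$-good, it runs in time $n^{O(1+K/\ell)}e^{O(K)}\poly(1/\delta)$ and returns functions $\hat F_i:\{\pm1\}^n\to[-\lambda,\lambda]$, which can be evaluated in the same time. With probability at least $1-\delta$, for all $i$ and $T$,
\[\E\,|\partial_T(\hat F_i-F_i)(X)|\le Ce^{2\lambda|T|-cK}.\]
\end{lemma}

\begin{proof}
Let $M=2\lambda+1$ and $\F=\{T\in\F_i(\dd,\ell,K):i\notin T\}$. This family is closed under taking subsets. Let $\mathcal P$ be the set of polynomials with monomials in $\F$ whose coefficient vectors have Euclidean norm at most $Me^K$. Apply Lemma~\ref{lem:approx} to $g=F_i$ with $\omega(T)=w(T\cup\{i\})$, using Theorem~\ref{thm:decay} and Lemma~\ref{lem:family}. It shows that some $P\in\mathcal P$ has $\|P-F_i\|_\infty\le Ce^{-cK}$.

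Let $\mathcal L(P)=\E[\log\cosh P(X)-X_iP(X)]$. If $P$ does not depend on $x_i$, then $\mathcal L(P)-\mathcal L(F_i)$ is the expected Bregman divergence of $\log\cosh$ between $P$ and $F_i$. Since $\log\cosh$ is convex with second derivative at most $1$,
\[\tfrac12\E(\tanh P-\tanh F_i)^2\le\mathcal L(P)-\mathcal L(F_i)\le\tfrac12\E(P-F_i)^2.\]
Run projected stochastic gradient descent on $\mathcal P$ for $s$ steps. The stochastic gradients have norm at most $2\sqrt{|\F|}$, so the averaged iterate $\hat P$ has expected suboptimality $O(e^K\sqrt{|\F|/s})$ \cite[Chapter 14]{SSBD}. By Markov's inequality, $s=\poly(|\F|ne^K/\delta)$ steps make the suboptimality at most $e^{-2cK}$ with probability $1-\delta/n$. In that case $\E(\tanh\hat P-\tanh F_i)^2\le Ce^{-2cK}$.

Let $\hat F_i$ be $\hat P$ clipped to $[-\lambda,\lambda]$. Then $|\hat F_i-F_i|\le e^{2\lambda}|\tanh\hat P-\tanh F_i|$ on the cube. The lemma follows from Cauchy--Schwarz, \eqref{eq:energy} and a union bound over $i$.
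\end{proof}

We can now state the algorithm. The constants $C_1,C_2,C_3$ are chosen in the proof, and every step uses fresh samples.

\medskip
\noindent\rule{\textwidth}{0.4pt}

\noindent\textbf{Algorithm 1:} {\sc LearnByScales}$(\epsilon)$

\noindent\rule[0.5ex]{\textwidth}{0.4pt}
\begin{enumerate}\itemsep0pt
\item Set $K:=C_1\log(n/\epsilon)$, $\ell:=1$, and $\dd_{ij}:=\infty$ for all $i\ne j$.
\item While $\ell<K$:
\begin{enumerate}
\item Let $\hat F:=$ {\sc Regress}$(\dd,\ell,C_2\ell)$.
\item For all $i\ne j$, let $\hat c_{ij}$ be an empirical estimate of $\E\,\partial_j\hat F_i(X)$ with error at most $e^{-2\ell}/6$.
\item Set $\dd_{ij}:=\max(1,\log(1/\hat c_{ij}))$ if $\hat c_{ij}\ge\frac23e^{-2\ell}$, and $\dd_{ij}:=\infty$ otherwise.
\item Set $\ell:=2\ell$.
\end{enumerate}
\item Let $\hat F:=$ {\sc Regress}$(\dd,\ell,C_3K)$, and let $\F$ consist of the nonempty sets in $\bigcup_i\F_i(\dd,\ell,K)$.
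\item Draw one sample $x$. Writing $i(T)=\min T$, return
\[\hat p(y)=\sum_{T\in\F}a_{K,|T|}\ \partial_{T\setminus\{i(T)\}}\hat F_{i(T)}(x)\ (y-x)^T.\]
\end{enumerate}
\noindent\rule{\textwidth}{0.4pt}

\begin{theorem}\label{thm:alg}
Fix $D,\lambda,\chi$ and let $\epsilon\in(0,1/2)$. Consider any ferromagnetic Boltzmann machine with $n$ observed nodes, degrees at most $D$, width at most $\lambda$ and latent path sum at most $\chi$. Then {\sc LearnByScales} uses $(n/\epsilon)^{O(1)}$ time and samples, and with probability at least $1-\epsilon$,
\[|\hat p(y)-(p(y)-p(x))|\le\epsilon\qquad\text{for all }y\in\{\pm1\}^n.\]
In particular, the distribution proportional to $e^{\hat p}$ is $\approx_{2\epsilon}\nu$.
\end{theorem}

\begin{proof}
Throughout the algorithm $\ell<2K$, and in each call to {\sc Regress} the last argument is $O(\ell)$. So each call takes polynomial time as long as the table is good. Step 2(b) also takes polynomial time, by Hoeffding's inequality and the bound $|\partial_j\hat F_i|\le\lambda$. We choose the failure probabilities of all these steps to total at most $\epsilon/2$, and assume from now on that none fails. (A run that exceeds the time bound is stopped.)

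\emph{The table stays good.} The initial table is $1$-good, because every edge costs more than $1$. Suppose that the table is $\ell$-good at the start of a round, and let $c_{ij}=\E\,\partial_i\partial_jp(X)$. Choose $C_2$ so that the bound of Lemma~\ref{lem:regress} for $|T|=1$ is at most $e^{-2\ell}/6$ for all $\ell\ge1$. Then
\[|\hat c_{ij}-c_{ij}|\le e^{-2\ell}/3.\]
If the new value of $\dd_{ij}$ is finite, then $e^{-\dd_{ij}}\le\hat c_{ij}\le2c_{ij}$. Theorem~\ref{thm:decay} gives $\sum_j|c_{ij}|\le(2\lambda+1)/\rho$, so (1) holds. If $i$ and $j$ are joined by a latent path of cost $w\le2\ell$, then $c_{ij}\ge e^{-w}$ by Lemma~\ref{lem:lower}. Hence $\hat c_{ij}\ge\frac23e^{-w}$, and $\dd_{ij}\le w+\log(3/2)\le2w$. So the new table is $2\ell$-good.

\emph{The output is accurate.} Let $P$ be the polynomial of Step 4 with the true functions $F_i$ in place of the $\hat F_i$. Apply Lemma~\ref{lem:approx} to $g=p-p(x)$, with $\omega(\emptyset)=0$ and $\omega(T)=w(T)$ otherwise. We have $\|g\|_\infty\le2\lambda n$, so by Theorem~\ref{thm:decay} we may take $M=O(n)$. The empty set contributes $g(x)=0$, and $\F$ contains the other required sets by Lemma~\ref{lem:family}. For $C_1$ large we get
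\[\|g-P\|_\infty\le Cne^{-cK}\le\epsilon/2\qquad\text{for every }x.\]
The family $\F$ has size $(n/\epsilon)^{O(1)}$ and its sets have size at most $4K+1$. Neither bound depends on $C_3$. Since $x$ is a fresh sample, Lemma~\ref{lem:regress} gives
\[\E\|\hat p-P\|_\infty\le|\F|\,(2e^{2\lambda})^{4K+1}\,Ce^{-cC_3K}\le\epsilon^2/4\]
for $C_3$ large, where the expectation is over $x$. By Markov's inequality, $\|\hat p-P\|_\infty\le\epsilon/2$ with probability at least $1-\epsilon/2$.
\end{proof}

\subsection{Sampling from the Learned Model}

When the whole graph is below the threshold, we may hide further variables without leaving the scope of Theorem~\ref{thm:alg}. This gives a normalized model.

\begin{corollary}\label{cor:sample}
Let $(\Delta-1)\tanh\beta<1$. Given samples from any machine in $\M(\Delta,\beta)$, in time $\poly(n/\epsilon)$ we can find a distribution $\hat\nu$ such that $\hat\nu\approx_\epsilon\nu$ with probability at least $1-\epsilon$. It can be evaluated and sampled in time $\poly(n/\epsilon)$.
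\end{corollary}

\begin{proof}
For each $t\le n$, regard $X_1,\dots,X_t$ as the only observed spins. By \eqref{eq:chi} the latent path sum is bounded, and the width is at most $\Delta\beta+1$. Theorem~\ref{thm:alg} with accuracy $\epsilon/(2n)$ determines every conditional probability $\Pr(X_t=x_t\mid X_{<t}=x_{<t})$ to within a factor $e^{\pm\epsilon/n}$. Let $\hat\nu$ be the product of these estimated conditional distributions.
\end{proof}

\end{document}
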